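# On Learning from Tensor Data with Arbitrary Correlations: A Variational Formula for Gaussian Tensors

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the best rank-one approximation value of a Gaussian tensor of any fixed order, with an arbitrary mean of the critical size and an arbitrary covariance of bounded operator norm. The answer is a deterministic variational problem over vectors and matrices. It holds with a polynomially small error, uniformly in the covariance and at every signal strength. Without signal, it gives the injective norm with its exact leading constant, and so plays for tensors the role that Lehner's formula plays for matrices. As applications, we characterize the errors of the CP-based matched filter and of CP-based clustering on correlated data.

## 1. Introduction

The entries of a tensor-valued observation are rarely independent. Neighboring times, sensors and frequencies share noise, and the correlation along one mode often varies along another. A theory of low-rank tensor learning should therefore allow a general covariance.

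Anonymous (n.d.) analyzed two learning methods based on the CANDECOMP/PARAFAC (CP) decomposition, assuming white noise. That work also reported that brain activity data are too correlated for its model. Removing the assumption requires solving a basic problem: *given the mean and covariance of a Gaussian tensor, what is its largest correlation with a rank-one tensor, and where is it attained?*

For matrices, free probability gives a sharp answer. For higher orders, to our knowledge, exact constants are known only when the covariance is a function of finitely many overlaps (§4). A general covariance has no such description and no symmetry. Moreover, at weak signal the landscape is glassy, so following one critical point does not identify the optimum.

This paper makes three contributions.

1. We prove a variational formula for the maximum of a Gaussian tensor form with any bounded covariance, and we locate the maximizers (§5.1).
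2. We deduce the test error of the CP-based matched filter on correlated data (§5.2).
3. We deduce the error of CP-based clustering (§5.3).

The proof rests on a Wick formula for non-Gaussian vectors. It shows that, after a conditioning of sublinear entropy, the covariance sees a near-optimal configuration only through its first two moments.

**Notations:** $|\cdot|$ is the Euclidean norm of a vector or tensor. For matrices, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ are the operator, Frobenius and trace norms, $\langle A,B\rangle=\operatorname{tr}A^\top B$, and $\preceq$ is the positive semidefinite order. KL is relative entropy and $\mathcal Q$ is the Gaussian tail function.

## 2. Tensor operations

**Rank-one tensors:** Let $p=\sum_{j\le k}p_j$. For $x=(x_1,\dots,x_k)\in\mathbb R^p$, put $w(x)=x_1\otimes\dots\otimes x_k$. Then $w(x)=Jx^{\otimes k}$ for a coordinate projection $J$. If $\hat x$ maximizes $\langle \mathbf W,w(x)\rangle$ over $|x|\le1$ and $\mathbf W\ne0$, then $|\hat x_j|^2=1/k$, and $w(\hat x)$ is a positive multiple of a best rank-one approximation of $\mathbf W$.

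**Bounded forms:** A bounded form on $\mathbb R^N$ is
$$T(x,x')=\langle x^{\otimes a},Tx'^{\otimes b}\rangle,\qquad 0\le a,b\le k,\quad \|T\|\le1 .$$
We always symmetrize $T$ in its $a$ left indices and in its $b$ right indices.

**Wick values:** For a vector $m$ and an $N\times N$ matrix $Q$, define
$$T[m,Q]=\sum_{j\le \min(a,b)}j!\binom aj\binom bj\Big\langle T,\;Q^{\otimes j}\otimes m^{\otimes(a-j)}(m^{\otimes(b-j)})^\top\Big\rangle. \tag{1}$$
On bounded sets this is Lipschitz in $Q$ for the trace norm, with a constant independent of $N$.

For a covariance $0\preceq\Sigma\preceq I$ on $(\mathbb R^N)^{\otimes k}$, write $\xi_m(Q)=\Sigma[m,Q]$. Each term of (1) then pairs $Q^{\otimes j}$ with a positive semidefinite operator. Hence, for some $C_0=C_0(k)$,
$$0\preceq\nabla\xi_m(Q)\preceq\nabla\xi_m(Q')\preceq C_0I\qquad\text{if }|m|\le1,\ 0\preceq Q\preceq Q',\ \operatorname{tr}Q'\le9. \tag{2}$$

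## 3. Data model: correlated random tensors

Given labels $y\in\{\pm1\}^n$, we observe
$$\mathbf X_i=y_i\mathbf M+\mathbf Z_i\in\mathbb R^{p_1\times\dots\times p_k},\qquad i=1,\dots,n,$$
where the $\mathbf Z_i$ are independent $\mathcal N(0,\Omega)$ tensors.

**Assumption 3.1** (Growth rate). The order $k$ is fixed. For a constant $C_*$, we have $|\mathbf M|\le C_*$, $C_*^{-1}\le n/p\le C_*$ and $C_*^{-1}I\preceq\Omega\preceq I$.

The covariance need not be diagonal, stationary or a Kronecker product. The mean may have any rank.

## 4. Random tensor theory

### 4.1. Spiked tensors and injective norms

Goulart et al. (2022) and Seddik et al. (2021) describe informative critical points of spiked tensors with white noise. For i.i.d. entries and equal dimensions, the constant in the injective norm follows from Dartois & McKenna (2024) and Bates & Sohn (2025).

For independent entries with unequal variances, Dai & Wang (2026) and Lin & Lu (2026) give estimates that are sharp up to constants. For correlated entries, Latała (2006) and Bandeira et al. (2024) give upper bounds, again without the exact constant.

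### 4.2. Spherical spin glasses

The isotropic problem is solved by the formula of Crisanti & Sommers (1992); see Chen & Sen (2017) for zero temperature. The closest results to ours are those of Chen & Mourrat (2026) and Chen (2026), on non-convex multi-species and vector spherical models. There the covariance depends on a fixed number of overlaps and is invariant under a large orthogonal group.

### 4.3. Correlated random matrices

The top eigenvalue of a centered symmetric Gaussian matrix $X$ whose entries have bounded covariance is, to leading order,
$$\inf_{Y\succ0}\lambda_{\max}(Y^{-1}+\mathbb E\,XYX).$$
This combines the formula of Lehner (1999) with the intrinsic freeness theory of Bandeira, Boedihardjo & van Handel (2023) and Bandeira, Cipolloni, Schröder & van Handel (2024). Theorem 5.1 is a counterpart for all orders.

## 5. Main results

### 5.1. On Gaussian tensors

Let $\mathbf Z\sim\mathcal N(0,\Sigma)$ in $(\mathbb R^N)^{\otimes k}$ with $\|\Sigma\|\le1$, and let $Z(x)=\langle\mathbf Z,x^{\otimes k}\rangle$. Fix bounded forms $T_1,\dots,T_q$ and a Lipschitz function $\varphi:\mathbb R^q\to\mathbb R$. Put
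$$s(x)=(T_i(x,x))_{i\le q},\qquad s[m,\rho]=(T_i[m,\rho])_{i\le q},\qquad G(x)=\frac{Z(x)}{\sqrt N}+\varphi(s(x)).$$

A *chain* for a matrix $\rho\succeq0$ consists of an integer $r\ge1$, numbers $0<\zeta_1<\dots<\zeta_r$, matrices $0=Q_0\preceq\dots\preceq Q_r=\rho$, and a matrix $\Lambda_r\succ0$. Set $\Lambda_{i-1}=\Lambda_i+\zeta_i(Q_i-Q_{i-1})$ and
$$\mathcal P(m,\rho)=\inf_{\text{chains}}\Bigg\{\underbrace{\frac12\langle\nabla\xi_m(\rho),\Lambda_r\rangle+\frac12\sum_{i=1}^r\zeta_i\big(\xi_m(Q_i)-\xi_m(Q_{i-1})\big)}_{\text{energy}}+\underbrace{\frac1{2N}\sum_{i=1}^r\frac1{\zeta_i}\log\frac{\det\Lambda_{i-1}}{\det\Lambda_i}}_{\text{entropy}}\Bigg\}.$$
Finally, let
$$\mathcal A=\{(m,\rho):\ |m|^2+\operatorname{tr}\rho\le1,\ \ 0\preceq\rho\preceq N^{\gamma-1}I\}.$$
Here $m$ represents the deterministic part of a configuration, and $\rho$ the covariance of its delocalized part.

**Theorem 5.1** (Variational formula). *There is $\gamma_0(k)>0$ such that, for every $\gamma\in(0,\gamma_0]$,*
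$$\Big|\,\mathbb E\max_{|x|\le1}G(x)-\sup_{(m,\rho)\in\mathcal A}\big\{\mathcal P(m,\rho)+\varphi(s[m,\rho])\big\}\Big|\le CN^{-\gamma/3}.$$
*The constant $C$ depends only on $k$, $q$, $\gamma$ and the Lipschitz constant of $\varphi$.*

*Proof.* See Appendices A.1–A.6. □

Call $(m,\rho)\in\mathcal A$ *near-optimal* if it attains the supremum within $N^{-\gamma/6}$.

**Corollary 5.2** (Maximizers). *With probability at least $1-C/N$, every maximizer $\hat x$ of $G$ satisfies $|s(\hat x)-s[m,\rho]|\le CN^{-\gamma/6}$ for some near-optimal pair.*

*Proof.* See Appendix A.7. □

**Remark 5.3** (Injective norm and higher rank). Take $N=p$, $\Sigma=J^\top\Omega J$ and $\varphi=0$. For every covariance $\Omega\preceq I$, a tensor $\mathbf Z_1\sim\mathcal N(0,\Omega)$ satisfies
$$\mathbb E\max_{|x_1|=\dots=|x_k|=1}\langle\mathbf Z_1,x_1\otimes\dots\otimes x_k\rangle=k^{k/2}\sqrt p\,\Big(\sup_{\mathcal A}\mathcal P+O(p^{-\gamma/3})\Big).$$
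The theorem also covers CP approximation of any fixed rank with the stacked factors $x$ in a fixed ball. Indeed, the approximant is a bounded linear image of $x^{\otimes k}$, and its squared norm is a multiple of a bounded form.

**Remark 5.4** (Two special cases). Chains with $r=1$ and $\zeta_1\to0$ give
$$\mathcal P(m,\rho)\le N^{-1/2}\operatorname{tr}\big(\rho^{1/2}\nabla\xi_m(\rho)\rho^{1/2}\big)^{1/2}.$$
For $k=2$ and $m=0$, the right side is the objective in the dual of Lehner's formula.

For a cubic tensor with white noise, a spike of strength $\theta$, alignments $\alpha$ and isotropic $\rho$, this bound plus the signal term is asymptotically proportional to $\theta\alpha^3+\sqrt{3(1-\alpha^2)}$. An informative local maximum appears at $\theta=2/\sqrt3$, the threshold of Seddik et al. (2021). The remaining chains decide when such a point is globally optimal.

### 5.2. On supervised learning

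The CP-based matched filter computes a best rank-one approximation $\hat{\mathbf W}$ of $\mathbf W=(np)^{-1/2}\sum_iy_i\mathbf X_i$. It labels a new sample $\mathbf X$ by the sign of $\langle\hat{\mathbf W},\mathbf X\rangle$. Take $N=p$ and $\Sigma=J^\top\Omega J$.

**Proposition 5.5** (Performance of the CP-based matched filter). *Under Assumption 3.1, with probability at least $1-C/N$, the test error is*
$$\mathcal Q\Big(\langle\mathbf M,w(m)\rangle\big/\sqrt{\xi_m(\rho)}\Big)+O(N^{-\gamma/6})$$
*for a near-optimal pair of $\mathcal P(m,\rho)+\sqrt{n/p}\,\langle\mathbf M,w(m)\rangle$.*

*Proof.* See Appendix A.7. □

The error thus has a deterministic equivalent whenever the near-optimal pairs agree on it. Some such condition is unavoidable, since distinct optima coexist at a first-order transition.

### 5.3. On unsupervised learning

CP-based clustering stacks the samples into a tensor of order $k+1$. It returns the signs of the last factor of the best rank-one approximation. Take $N=p+n$ and $\Sigma=J^\top(\Omega\otimes I_n)J$, with $J$ now of order $k+1$. Write $m=(m',m'')\in\mathbb R^p\times\mathbb R^n$ and $\bar y=y/\sqrt n$.

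**Proposition 5.6** (Performance of CP-based clustering). *Under Assumption 3.1, with probability at least $1-C/N$, the fraction of misclustered samples, up to a global sign, is*
$$\mathcal Q\big(\alpha/\sqrt{1-\alpha^2}\big)+O(N^{-\gamma/6}),\qquad\alpha=\min\big\{1,\sqrt{k+1}\,|\langle\bar y,m''\rangle|\big\},$$
*for a near-optimal pair of $\mathcal P(m,\rho)+\sqrt{n/N}\,\langle\mathbf M,w(m')\rangle\langle\bar y,m''\rangle$.*

*Proof.* See Appendix A.7. □

## 6. Concluding remarks

A bounded covariance influences rank-one approximation through the polynomials $\xi_m$, and one variational problem covers both the informative and the glassy regimes. The results concern global optima and give no efficient algorithm. The error exponent is not optimized. Sparse tensors, whose injective norm is far below $\sqrt{N\|\Sigma\|}$, and the rank-constrained ridge regressor are not treated.

## References

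Anonymous. On learning from tensor-structured data: A random tensor theory approach. ICML submission, n.d.

Ball, K., Carlen, E., and Lieb, E. Sharp uniform convexity and smoothness inequalities for trace norms. *Invent. Math.*, 1994.

Bandeira, A., Boedihardjo, M., and van Handel, R. Matrix concentration inequalities and free probability. *Invent. Math.*, 2023.

Bandeira, A., Cipolloni, G., Schröder, D., and van Handel, R. Matrix concentration inequalities and free probability II. Preprint, 2024.

Bandeira, A., Gopi, S., Jiang, H., Lucca, K., and Rothvoss, T. A geometric perspective on the injective norm of sums of random tensors. Preprint, 2024.

Bates, E. and Sohn, Y. Balanced multi-species spin glasses. Preprint, 2025.

Boursier, J., Chen, H.-B., Ho, F.-H., Issa, V., and Mourrat, J.-C. Free energy of non-convex vector spin glasses. arXiv:2610.18744, 2026.

Boursier, J. and Mourrat, J.-C. Free energy of non-convex multi-species Ising spin glasses with external fields. arXiv:2610.18350, 2026.

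Brascamp, H. and Lieb, E. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.*, 1976.

Chen, H.-B. Free energy of spherical vector spin glasses. arXiv:2611.00710, 2026.

Chen, H.-B. and Mourrat, J.-C. Free energy of non-convex multi-species spherical spin glasses. arXiv:2609.32710, 2026.

Chen, W.-K. and Sen, A. Parisi formula, disorder chaos and fluctuation for the ground state energy in the spherical mixed p-spin models. *Comm. Math. Phys.*, 2017.

Crisanti, A. and Sommers, H.-J. The spherical p-spin interaction spin glass model: the statics. *Z. Phys. B*, 1992.

Dai, G. and Wang, K. Sharp injective norm bounds for inhomogeneous Gaussian tensors and sparse extensions. arXiv:2611.02813, 2026.

Dartois, S. and McKenna, B. Injective norm of real and complex random tensors I. Preprint, 2024.

Eldan, R. Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. *Probab. Theory Related Fields*, 2020.

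Goulart, J. H., Couillet, R., and Comon, P. A random matrix perspective on random tensors. *JMLR*, 2022.

Ho, F.-H. Convergence of the free energy of vector spin glasses with non-convex interactions. arXiv:2609.39307, 2026.

Latała, R. Estimates of moments and tails of Gaussian chaoses. *Ann. Probab.*, 2006.

Lee, J., Raghavendra, P., and Steurer, D. Lower bounds on the size of semidefinite programming relaxations. *STOC*, 2015.

Lehner, F. Computing norms of free operators with matrix coefficients. *Amer. J. Math.*, 1999.

Lin, Z. and Lu, H. Sharp fiber comparisons for random tensors. arXiv:2610.39389, 2026.

Mourrat, J.-C. Nonconvex interactions in mean-field spin glass models. *Probab. Math. Phys.*, 2021.

Powers, R. and Størmer, E. Free states of the canonical anticommutation relations. *Comm. Math. Phys.*, 1970.

Seddik, M. E. A., Guillaud, M., and Couillet, R. When random tensors meet random matrices. arXiv:2112.12348, 2021.

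Talagrand, M. Transportation cost for Gaussian and other product measures. *Geom. Funct. Anal.*, 1996.

## A. Proofs

### A.1. Strategy and conventions

We interpolate between the tensor and hierarchical linear fields, and argue at an extremal point as in Mourrat (2021). The use of conditional log-concavity in Lemma A.2 is due to Ho (2026), Boursier & Mourrat (2026), Boursier et al. (2026) and the work they cite. Boursier et al. remove the conditioning by symmetry, which is unavailable here. We use a Poincaré inequality for the lower bound and a perturbation for the upper bound.

The smoothing in Lemma A.1 is inspired by Latała (2006). The localization in A.5 is related to Eldan (2020) and to the entropy arguments of Lee et al. (2015).

Throughout, set
$$\kappa=\beta=N^\gamma,\qquad L=\lceil N^{1/10}\rceil,\qquad\Delta=\beta/L,\qquad\sigma^2=N/(\kappa^2L).$$
We write $a\approx b$ if $|a-b|\le C\kappa^{C'}N^{-c}$, where the exponents $C',c>0$ depend only on $k$. Finitely many such estimates occur, and we choose $\gamma_0$ so that all of them are $o(1/\kappa)$. We may assume that $N$ is large.

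A net argument gives $\mathbb E\sup_{|x|\le2}|\nabla Z(x)|\le C\sqrt N$. So the Lipschitz constant of $G$ on this ball has bounded expectation. We often use the entropy inequality $\mathbb E_\nu f\le\mathrm{KL}(\nu|\mu)+\log\mathbb E_\mu e^f$.

### A.2. A Wick formula for diffuse vectors

Call a random vector $z\in\mathbb R^N$ *diffuse* if $|z|\le3$ and its law has relative entropy at most $N^{3/4}$ with respect to a law $\nu$ satisfying $\mathbb E_\nu e^{\langle v,z\rangle}\le e^{\kappa|v|^2/2N}$ for all $v$.

**Lemma A.1.** *Let $z,z'$ be diffuse and arbitrarily coupled. Put $Q=\mathbb Ezz'^\top$ and $\eta=N^{-1}+\sup_{\|B\|\le1}\operatorname{Var}\langle z,Bz'\rangle$. For every bounded form $T$ and $|m|\le1$,*
$$\mathbb E\big(T(m+z,m+z')-T[m,Q]\big)^2\le C\kappa^{C}\eta^c,$$
*with $C,c>0$ depending only on $k$.*

*Proof.* Call a quantity *small* if it obeys a bound of this form.

**An information bound.** Let $\tau\ge N^{3/4}$. Let $y$ consist of at most $2k$ observations $z+g_i/\sqrt\tau$ or $z'+g'_j/\sqrt\tau$, with independent standard Gaussian noises. Its mutual information with $(z,z')$ is at most $C\tau$. If $\|\Gamma(y)\|\le C$ and $\|\Gamma(y)\|_F^2\le C\tau$, then
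$$\mathbb E|\Gamma(y)z|^2+\mathbb E|\Gamma(y)z'|^2\le C\kappa\tau/N. \tag{3}$$
Indeed, for a fixed $\Gamma$ with $\|\Gamma\|\le1$, Gaussian linearization gives
$$\mathbb E_\nu e^{N|\Gamma z|^2/4\kappa}\le\det(I-\Gamma\Gamma^\top/2)^{-1/2}\le e^{\|\Gamma\|_F^2/2}.$$
Now apply the entropy inequality relative to $\nu\otimes\mathrm{Law}(y)$.

**A stronger claim.** Let $T:(\mathbb R^N)^{\otimes b}\otimes\mathbb R^d\to(\mathbb R^N)^{\otimes a}\otimes\mathbb R^d$ have norm at most one and be symmetric in the $\mathbb R^N$ indices on each side. Then $T(z,z')$ lies in the Hilbert space $\mathcal H_d$ of $d\times d$ matrices with norm $\|\cdot\|_{(d)}=d^{-1/2}\|\cdot\|_F$. We claim that, uniformly in $d$,
$$\mathbb E\|T(z,z')-\mathbf 1_{a=b}\,a!\,T(Q^{\otimes a})\|_{(d)}^2\quad\text{is small}, \tag{4}$$
where $T(Q^{\otimes a})$ contracts the $\mathbb R^N$ indices. Expanding $T(m+z,m+z')$ and using (4) with $d=1$ proves the lemma.

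If $i$ left and $j$ right indices are left open and the others are filled with $z,z'$, the resulting operator has bounded norm and rank at most $dN^{\min(i,j)}$. Therefore
$$d^{-1}\|\text{this operator}\|_F^2\le CN^{\min(i,j)}. \tag{5}$$

**The case $a=b=1$.** For $u\in\mathcal H_d$, write $\langle u,T(z,z')\rangle_{(d)}=\langle z,B_uz'\rangle$. Then $\|B_u\|\le\|u\|_{(d)}$, and the quadratic form $u\mapsto\|B_u\|_F^2$ has trace at most $N$.

Take $\tau=N\eta^{1/4}$. The eigenvectors of this form with eigenvalue above $\tau$ span a space of dimension at most $N/\tau$. The component of $T(z,z')$ in that space has total variance at most $\eta N/\tau=\eta^{3/4}$.

Let $T^\perp$ be the remaining component. Let $u(y)$ be the projection of $T^\perp(z+g/\sqrt\tau,z'+g'/\sqrt\tau)$ onto the ball of radius $9$. By (5),
$$\mathbb E\|u(y)-T^\perp(z,z')\|_{(d)}^2\le C(\tau^{-1}+N\tau^{-2})\le CN^{-1/2}.$$
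Hence $\mathbb E\|T^\perp(z,z')\|_{(d)}^2\le3\,\mathbb E|B_{u(y)}z'|+CN^{-1/4}$, which is small by (3). Since $\mathbb ET(z,z')=T(Q)$, this proves the case.

**Induction on $a+b$.** The case $a=b=0$ is trivial, and by transposition we may assume $a\ge1$. If $b\ge1$, let $A\in\mathcal H_{Nd}$ be obtained by leaving one index open on each side. By induction, $A$ has a deterministic approximation $\bar A$ of bounded operator norm, and $\theta=\mathbb E\|A-\bar A\|_{(Nd)}^2$ is small. If $b=0$, put $\theta=0$.

Take $\tau=\max(N^{3/4},N\sqrt\theta)$, and define
$$\Gamma(y)=T(\cdot,y_2,\dots,y_a;y_1',\dots,y_b')-\sum_{j\le b}\bar A(\cdot,y_j')\ \in\mathbb R^N\otimes\mathcal H_d .$$
Let $\Gamma_0$ be the same expression without noise; its norm is bounded. Expand $\Gamma(y)-\Gamma_0$ in the noises.

- A term containing one right noise and no other noise has mean square $N\theta/\tau\le\sqrt\theta$.
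- Any other term, with $i$ left and $j$ right noises, has mean square at most $C\tau^{-i-j}N^{\min(i+1,j)}\le CN^{-1/12}$. This follows from (5), since $\min(i+1,j)\le\frac23(i+j)$ for such terms.

Project $\Gamma(y)$ onto a ball of constant radius containing $\Gamma_0$, view it as a map $\mathbb R^N\to\mathcal H_d$, and apply (3). It follows that $\Gamma_0z=T(z,z')-b\bar A(z,z')$ has small mean square. The case $a=b=1$ replaces $\bar A(z,z')$ by $\bar A(Q)$. Finally, $b\bar A(Q)=\mathbf 1_{a=b}\,a!\,T(Q^{\otimes a})$. □

### A.3. The interpolating system

Fix $|m|\le1$ and a reference probability $\mu$ on $\{|x|\le2\}$. Write $z=x-m$, $\xi=\xi_m$ and $\zeta_l=l\Delta$. Let
$$\mathcal D=\{(t,h):\ 0\le t\le1,\ \ 0=h_0\preceq h_1\preceq\dots\preceq h_{L-1}\preceq C_0(1-t)I\},\qquad a_l=h_l-h_{l-1}.$$
For matrices $A_l$, a continuous function $b$, and independent standard Gaussian vectors $g_l,g'_l$, put
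$$H(x)=\sqrt{tN}\,Z(x)+\sum_{l=1}^{L-1}\big\langle\sqrt N a_l^{1/2}g_l+\sigma(I+A_l)g_l',\,z\big\rangle+b(x).$$

Under $\mathbb E_0$, the point $x\sim\mu$ is independent of the Gaussians. Let $\mathcal F_0$ be trivial, let $\mathcal F_l$ be generated by $\mathbf Z$ and $(g_j,g'_j)_{j\le l}$ for $1\le l<L$, and let $\mathcal F_L$ also contain $x$. Define
$$\Phi_L=H(x),\qquad\Phi_{l-1}=\zeta_l^{-1}\log\mathbb E_0[e^{\zeta_l\Phi_l}\mid\mathcal F_{l-1}],\qquad\Phi=\Phi_0 .$$
Let $\mathbb P$, with expectation $\mathbb E$, have density
$$\prod_{l\le L}e^{\zeta_l(\Phi_l-\Phi_{l-1})}=\exp\Big(\beta H(x)-\Delta\sum_{l<L}\Phi_l\Big). \tag{6}$$
Put $u_l=\mathbb E[z|\mathcal F_l]$, $K_l=\operatorname{Cov}(z|\mathcal F_l)$ and $Q_l=\mathbb Eu_lu_l^\top$ for $1\le l\le L$, and $Q_0=0$. The path $Q$ is increasing and $Q_L=\mathbb Ezz^\top$.

**Basic properties.** The functional $\Phi$ is convex in $b$, and its derivative is the law of $x$ under $\mathbb P$. For a second Hamiltonian $H'$, we have $\Phi'_{l-1}-\Phi_{l-1}=\zeta_l^{-1}\log\mathbb E[e^{\zeta_l(\Phi_l'-\Phi_l)}|\mathcal F_{l-1}]$. Since $\zeta_l\ge\Delta$, Jensen's inequality gives, for every law $\mathbb P'$,
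$$\Phi'-\Phi\ge\Delta^{-1}\log\mathbb Ee^{\Delta(H'-H)}\ge\mathbb E_{\mathbb P'}(H'-H)-\mathrm{KL}(\mathbb P'|\mathbb P)/\Delta. \tag{7}$$

Let $\omega$ collect all underlying standard Gaussians, and add a term $\langle y,z\rangle$ to $H$. For $l<L$, Hölder's inequality shows that $\Phi_l$ is jointly convex in $(\omega,y)$. At $y=0$,
$$\nabla_y\Phi_l=u_l,\qquad\nabla_y^2\Phi_l=\sum_{j>l}\zeta_j\,\mathbb E[(u_j-u_{j-1})(u_j-u_{j-1})^\top|\mathcal F_l].$$
In particular, $\Delta K_l\preceq\nabla^2_y\Phi_l\preceq\beta K_l$.

By (6), the law of $\omega$ given $x$ is log-concave, and its potential has Hessian $I+\Delta\sum_{l<L}\nabla_\omega^2\Phi_l$. Integration by parts gives
$$\mathbb E[\omega|x]=\mathbb E\Big[\beta\nabla_\omega H(x)-\Delta\sum_{l=1}^{L-1}\nabla_\omega\Phi_l\,\Big|\,x\Big]. \tag{8}$$

**Derivatives.** Let $x^l$ be a conditionally independent copy of $x$ given $\mathcal F_l$, and define
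$$V(Q)=\frac\Delta2\sum_{l=0}^{L-1}\big(\xi(Q_L)-\xi(Q_l)\big),\qquad V_h(Q)=\frac\beta2\langle h_{L-1},Q_L\rangle-\frac\Delta2\sum_{l=1}^{L-1}\langle h_l,Q_l\rangle .$$
From (8), for $t>0$ and an increasing positive semidefinite path $\pi$,
$$\frac{\partial_t\Phi}N=\frac12\mathbb E\Big[\beta\,\Sigma(x,x)-\Delta\sum_{l=1}^{L-1}\Sigma(x,x^l)\Big],\qquad\frac1N\frac{d}{d\epsilon}\Big|_{0^+}\Phi(h+\epsilon\pi)=V_\pi(Q). \tag{9}$$
For the second identity, realize $\epsilon\pi$ by additional independent fields and let $\epsilon\downarrow0$. The same identity shows that
$$\text{including the fields }g_l'\text{ raises }\Phi/N\text{ by an amount in }\big[0,\ C(1+\max_l\|A_l\|^2)/\kappa\big]. \tag{10}$$

Below, $f_{l,B}=\langle z,Bu_l\rangle$, suprema are over $\|B\|\le1$, and $\operatorname{avg}_l$ averages over $1\le l<L$.

**Lemma A.2.** *Suppose $\max_l\|A_l\|\le1/2$. Then*
$$\operatorname{avg}_l\sup_B\mathbb E\operatorname{Var}(f_{l,B}|x)\approx0. \tag{11}$$
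*Suppose in addition that $z$ is diffuse under $\mathbb P$ and that*
$$\sup_B\operatorname{Var}\langle z,Bz\rangle\approx0,\qquad\operatorname{avg}_l\sup_B\operatorname{Var}\big(\mathbb E[f_{l,B}|x]\big)\approx0. \tag{12}$$
*Then $\partial_t\Phi/N\approx V(Q)$.*

*Proof.* Let $1\le l\le L-2$. Given $\mathcal F_l$ and $g_{l+1}$, the vector $g'_{l+1}$ has density proportional to $\exp(\zeta_{l+1}\Phi_{l+1}-|g'_{l+1}|^2/2)$. Its Fisher information matrix is the expected Hessian of its potential, and is positive semidefinite. This gives
$$\mathbb E[K_{l+1}|\mathcal F_l]\preceq4(\Delta\sigma)^{-2}I=4L^3N^{-1}I.$$
Also $K_L=0$ and $K_l=\mathbb E[K_{l+1}|\mathcal F_l]+\operatorname{Cov}(u_{l+1}|\mathcal F_l)$. Since $u_l$ is a bounded martingale, we obtain $\sum_l\mathbb E\|K_l\|\le C$.

Split the levels into intervals of length between $\ell=\lfloor L^{3/4}\rfloor$ and $2\ell$. Let $\bar f$ be the average of $f_{l,B}$ over one interval $\mathcal I$. Fix $x$ and put $v=B^\top z$. Joint convexity and Cauchy–Schwarz give, for any direction $e$ in $\omega$,
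$$(\partial_e\bar f)^2\le\Big(\Delta\sum_{l\in\mathcal I}\nabla_\omega^2\Phi_l[e,e]\Big)\cdot\frac1{\Delta\ell^2}\sum_{l\in\mathcal I}\nabla_y^2\Phi_l[v,v].$$
For a density $e^{-W}$ with $\nabla^2W\succ0$, Brascamp & Lieb (1976) give $\operatorname{Var}f\le\mathbb E\langle\nabla f,(\nabla^2W)^{-1}\nabla f\rangle$. Hence $\mathbb E\operatorname{Var}(\bar f|x)\le CL/\ell^2\approx0$. Orthogonality of martingale increments gives $\operatorname{avg}_l\sup_B\mathbb E(f_{l,B}-\bar f)^2\le C\ell/L\approx0$. This proves (11).

Finally, $\mathbb E(\langle z,B(x^l-m)\rangle-f_{l,B})^2\le9\,\mathbb E\|K_l\|$. With (11) and (12), this yields $\operatorname{avg}_l\sup_B\operatorname{Var}\langle z,B(x^l-m)\rangle\approx0$. Apply Lemma A.1 to every term of (9), and use Jensen's inequality to average the errors. The remaining discrepancy is $\Delta\xi(0)/2\approx0$. □

**Directions.** Let $\Pi$ be the set of paths $0\preceq\pi_1\preceq\dots\preceq\pi_{L-1}\preceq C_0I$. When $t>0$, every direction $(-1,\pi)$ with $\pi\in\Pi$ points into $\mathcal D$. For increasing paths $Q,Q'$, put
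$$\pi(Q,Q')_l=\int_0^1\nabla\xi\big(sQ_l+(1-s)Q'_l\big)\,ds.$$
This path belongs to $\Pi$ by (2). Since $\langle\pi_l,Q_l-Q_l'\rangle=\xi(Q_l)-\xi(Q_l')$, it satisfies
$$(V-V_\pi)(Q)\approx(V-V_\pi)(Q')\qquad\text{whenever }\|Q_L-Q_L'\|_1\approx0. \tag{13}$$

### A.4. Gaussian identities

Consider any chain, allowing $\Lambda_r\succeq0$. Put $c_i=\zeta_i^{-1}-\zeta_{i+1}^{-1}$ for $i<r$ and $c_r=\zeta_r^{-1}$. Summation by parts gives
$$\rho+\sum_{i\ge j}c_i\Lambda_i=Q_j+\Lambda_j/\zeta_j,$$
and for $j=1$ this equals $\Lambda_0/\zeta_1$. When $\Lambda_r\succ0$,
$$2N\cdot\text{entropy}=\zeta_1^{-1}\log\det\Lambda_0-\sum_ic_i\log\det\Lambda_i. \tag{14}$$

Given $a_i\succeq0$ and $D_0\succ0$, define $D_i^{-1}=D_{i-1}^{-1}+N\zeta_ia_i$. Expanding $D_i^{-1}$ gives
$$\langle D_r^{-1},\rho\rangle+\sum_ic_i\langle D_i^{-1},\Lambda_i\rangle=\zeta_1^{-1}\langle D_0^{-1},\Lambda_0\rangle+N\sum_i\langle a_i,\zeta_iQ_i+\Lambda_i\rangle. \tag{15}$$
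For $y'=y+\sqrt Na_i^{1/2}g$, a Gaussian integral gives
$$\zeta_i^{-1}\log\mathbb E_ge^{\zeta_i\langle y',D_iy'\rangle/2}=\frac12\langle y,D_{i-1}y\rangle+\frac1{2\zeta_i}\log\frac{\det D_{i-1}}{\det D_i}. \tag{16}$$
Differentiating in $y$ shows that, under the corresponding tilt, $D_iy'$ is Gaussian with mean $D_{i-1}y$ and covariance $(D_{i-1}-D_i)/\zeta_i$.

### A.5. Proof of Theorem 5.1: upper bound

**Step 1: localizing the maximizer.** Let $x^*$ maximize $G$ over a $\kappa^{-1}$-net of the unit ball with at most $(3\kappa)^N$ points, and let $\mu^*$ be its law. Define the unit vector $\tilde x=(x,1,\sqrt{1-|x|^2})/\sqrt2$ and the matrix $R(\nu)=\mathbb E_\nu\tilde x\tilde x^\top$. Let $\mu$ maximize
$$\nu\mapsto(N/\kappa)\operatorname{tr}R(\nu)\log R(\nu)-\mathrm{KL}(\nu|\mu^*).$$
Comparison with $\mu^*$ gives $\mathrm{KL}(\mu|\mu^*)\le N\log(N+2)/\kappa$.

For $\nu\ll\mu$, the quantum Pinsker inequality states that
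$$\operatorname{tr}R(\nu)\log R(\nu)\ge\operatorname{tr}R(\nu)\log R(\mu)+\tfrac12\|R(\nu)-R(\mu)\|_1^2 .$$
So $\mu$ also maximizes the functional with $\log R(\nu)$ replaced by $\log R(\mu)$. By the Gibbs principle, the deficit of $\nu$ in this linearized functional is $\mathrm{KL}(\nu|\mu)$. Maximality in the original functional then gives
$$\|R(\nu)-R(\mu)\|_1^2\le2\kappa\,\mathrm{KL}(\nu|\mu)/N.$$
By duality, $\log\mathbb E_\mu e^{\langle B,\tilde x\tilde x^\top-R(\mu)\rangle}\le\kappa\|B\|^2/2N$. Let $m$ and $\rho$ be the mean and covariance of $\mu$. Linear and quadratic functions of $z=x-m$ are quadratic forms in $\tilde x$, so
$$\log\mathbb E_\mu e^{\langle v,z\rangle}\le\frac{\kappa|v|^2}{2N},\qquad\log\mathbb E_\mu e^{\langle B,zz^\top-\rho\rangle}\le\frac{8\kappa\|B\|^2}N. \tag{17}$$
Thus $(m,\rho)\in\mathcal A$. Moreover, if $\mathrm{KL}(\nu|\mu)\le N^{3/4}$, then $z$ is diffuse under $\nu$, and the entropy inequality gives
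$$\sup_B\mathbb E_\nu\langle B,zz^\top-\rho\rangle^2\le C\kappa N^{-1/4}. \tag{18}$$
In particular, Lemma A.1 gives $\mathbb E_\mu\varphi(s(x))\approx\varphi(s[m,\rho])$.

Write $\mathbf Z=\Sigma^{1/2}g$. Let $\tilde g$ have density $(d\mu/d\mu^*)(x^*(g))$ with respect to the law of $g$, so that $\bar x=x^*(\tilde g)$ has law $\mu$. The inequality $W_2^2\le2\,\mathrm{KL}$ of Talagrand (1996) couples $\tilde g$ and $g$ with $\mathbb E|g-\tilde g|^2\le2N\log(N+2)/\kappa$. Each $G(x)$ is $N^{-1/2}$-Lipschitz in $g$. Under this coupling,
$$\mathbb E\max G\le\mathbb EZ(\bar x)/\sqrt N+\varphi(s[m,\rho])+C\sqrt{\log N/\kappa}. \tag{19}$$

**Step 2: a penalized free energy.** Use this $\mu$ and $m$ in A.3, and set
$$\Psi(t,h,A)=\frac1N\min_b\Big\{\Phi+\sqrt N\log\mathbb E_\mu e^{-b/\sqrt N}\Big\}.$$
The support of $\mu$ is finite. Modulo constants, the objective is coercive and strictly convex in $b$. Hence the directional derivatives of $\Psi$ are given by (9) at the minimizer.

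At the minimizer, the law $\nu$ of $x$ under $\mathbb P$ is proportional to $e^{-b/\sqrt N}\mu$, so
$$N\Psi=\Phi(b)-\mathbb E_\nu b-\sqrt N\,\mathrm{KL}(\nu|\mu).$$
Jensen's inequality gives $\Psi\ge0$. For bounded $A$, convexity and the annealed bound give $\Phi(b)-\mathbb E_\nu b\le\Phi(0)\le C\beta N$. Therefore $\mathrm{KL}(\nu|\mu)\le C\kappa\sqrt N\le N^{3/4}$. By (18), $\|Q_L-\rho\|_1\approx0$ and the first part of (12) holds.

Also, $\Phi\ge\mathbb E_0\Phi_{L-1}$ and $\Phi_{L-1}\ge H(\bar x)+\beta^{-1}\log\mu(\bar x)$. It follows that
$$\Psi(1,0,0)\ge\mathbb EZ(\bar x)/\sqrt N-\log(3\kappa)/\kappa. \tag{20}$$

**Step 3: a trial chain.** Fix a chain $(\hat\zeta,\hat Q,\hat\Lambda)$ for $\rho$, with energy $\hat V$ and entropy $\hat S$. Adding $I/(N\kappa)$ to $\hat\Lambda_r$ does not increase the entropy, and raises the energy by at most $C/\kappa$. So we may assume $\hat\Lambda_r\succeq I/(N\kappa)$. Insert the points $\Delta,2\Delta,\dots,L\Delta$ into the chain with zero increments, which changes neither quantity.

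Let $\hat Q(u)$ be the step function equal to $\hat Q_i$ on $[\hat\zeta_i,\hat\zeta_{i+1})$, where $\hat\zeta_0=0$ and $\hat\zeta_{r+1}=\infty$. Then
$$2\hat V=\langle\nabla\xi(\rho),\hat\Lambda_r\rangle+\int_0^\infty\big(\xi(\rho)-\xi(\hat Q(u))\big)du.$$
For $1\le l<L$, let $\bar Q_l$ be the average of $\hat Q(u)$ on $[l\Delta,(l+1)\Delta)$. Put $\bar Q_0=0$ and $\bar Q_L=\rho$. Given $h$, place $a_l$ at the chain point $l\Delta$ and zero at the other points. Define
$$\hat V_h=\frac12\sum_i\langle a_i,\hat\zeta_i\hat Q_i+\hat\Lambda_i\rangle=V_h(\bar Q)+\frac12\Big\langle h_{L-1},\ \hat\Lambda_r+\int_\beta^\infty(\rho-\hat Q(u))\,du\Big\rangle .$$

Let $\|\cdot\|_S$ be the Schatten norm of exponent $\lceil\log N\rceil$, so that $\|\cdot\|\le\|\cdot\|_S\le e\|\cdot\|$. Maximize
$$\Psi(t,h,A)-\sum_l\|A_l\|_S^2-\hat V_h-t(\hat V+1/\kappa) \tag{21}$$
over $(t,h)\in\mathcal D$ and all $A$. By (10), a maximizer exists and satisfies $\sum_l\|A_l\|_S^2\le C/\kappa\le1/4$.

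**Step 4: concentration at the maximizer.** Fix $1\le j<L$, a matrix with $\|B\|\le1$, and a function $v$ with $|v|\le1$ and $\mathbb E_\nu v=0$. Let $E=B(I+A_j)^{-\top}$. Replacing $A_j$ by $A_j\pm\epsilon E$ adds $\pm\epsilon\dot H$ to $H$, where $\dot H=\sigma\langle Eg'_j,z\rangle$.

Apply (7) with $\mathbb P'=(1\pm v(x))\mathbb P$ and any new potential $b'$. With $\nu_\pm=(1\pm v)\nu$, the change in the penalty term is
$$\sqrt N\log\mathbb E_\nu e^{-(b'-b)/\sqrt N}\ge-\mathbb E_{\nu_\pm}(b'-b)-\sqrt N\log2.$$
The terms involving $b'-b$ cancel, leaving
$$N\Psi(A_j\pm\epsilon E)\ge N\Psi(A_j)\pm\epsilon\,\mathbb E[(1\pm v)\dot H]-C\sqrt N.$$
Ball et al. (1994) give
$$\|A_j+\epsilon E\|_S^2+\|A_j-\epsilon E\|_S^2\le2\|A_j\|_S^2+2\lceil\log N\rceil\epsilon^2\|E\|_S^2.$$
Add the two signs, use maximality, and take $\epsilon=N^{-1/4}$. This gives $|\mathbb E[v\dot H]|\le CN^{3/4}\log N$. By (8),
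$$\Big|\mathbb E\Big[v(x)\Big(L\langle z,Bz\rangle-\sum_{l=j}^{L-1}f_{l,B}\Big)\Big]\Big|\le\frac{CN^{3/4}\log N}{\sigma^2\Delta}=C\kappa L^2N^{-1/4}\log N\approx0 .$$
Subtracting consecutive values of $j$ gives $\mathbb E[vf_{j,B}]\approx0$; for $j=L-1$, use (18) instead. Choosing $v$ proportional to the centered version of the bounded function $\mathbb E[f_{j,B}|x]$ proves the second part of (12). Lemma A.2 therefore applies.

**Step 5: the maximizer has $t=0$.** Put $\rho^+=\rho+(Q_L-\rho)_+$ and $Y=\rho^{1/2}(\rho^+)^{-1/2}$, using the pseudoinverse. Let $Q'_l=YQ_lY^\top\preceq\rho$. The inequality of Powers & Størmer (1970) gives
$$\|(Y-I)(\rho^+)^{1/2}\|_F^2=\|\rho^{1/2}-(\rho^+)^{1/2}\|_F^2\le\|\rho-\rho^+\|_1\approx0.$$
Since $Q_l\preceq\rho^+$, it follows that $\max_l\|Q_l'-Q_l\|_1\approx0$.

Take $\pi=\pi(Q',\bar Q)$. By (2), $\pi_{L-1}\preceq\nabla\xi(\rho)$. For $u\ge\beta$ we have $\bar Q_{L-1}\preceq\hat Q(u)$, so (2) also gives
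$$\langle\pi_{L-1},\rho-\hat Q(u)\rangle\le\xi(\rho)-\xi(\hat Q(u)).$$
Monotonicity gives $2V(\bar Q)=\int_0^\beta(\xi(\rho)-\xi(\hat Q(u)))du+O(\Delta)$. Combining these facts with (13),
$$\hat V-\hat V_\pi\ge(V-V_\pi)(\bar Q)-C\Delta\approx(V-V_\pi)(Q).$$
If $t>0$, the derivative of (21) along $(-1,\pi)$ is thus at least $1/\kappa-o(1/\kappa)>0$. This contradicts maximality.

**Step 6: the value at $t=0$.** Remove the fields $g'_l$ using (10). In A.4, take $D_0=\hat\Lambda_0$ and $b=-\frac12\langle z,D_r^{-1}z\rangle$. If $y$ is the total field, then $\Phi_{L-1}\le\frac12\langle y,D_ry\rangle$. Since $\|D_r^{-1}\|\le CN\kappa$, (16) and (17) give
$$\Psi(0,h,A)\le\frac1{2N}\Big[\langle D_r^{-1},\rho\rangle+\hat\zeta_1^{-1}\log\det D_0-\sum_ic_i\log\det D_i\Big]+\frac C\kappa .$$
Use $-\log\det D_i\le-\log\det\hat\Lambda_i+\langle D_i^{-1},\hat\Lambda_i\rangle-N$, followed by (14) and (15). The right side is at most $\hat S+\hat V_h+C/\kappa$.

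Comparing (21) at its maximizer and at $(1,0,0)$ gives $\Psi(1,0,0)\le\hat V+\hat S+C/\kappa$. No constant depends on the chain. Taking the infimum over chains and using (19) and (20) proves the upper bound. □

### A.6. Proof of Theorem 5.1: lower bound

Fix $(m,\rho)\in\mathcal A$. Inverses and determinants are taken on the range of $\rho$, of dimension $N'\le N$. In Gaussian integrals, the $a_l$ are compressed to that range.

Let $\nu=\mathcal N(m,\rho)$, and let $\mu$ be $\nu$ conditioned on $\{|x|\le1+2\sqrt{\kappa/N}\}$. This event has probability at least $1/2$, so $z$ is diffuse under $\mu$. The support $\mathcal X$ of $\mu$ is compact and convex, and the Brascamp–Lieb inequality gives
$$\operatorname{Var}_\mu f\le(\kappa/N)\,\mathbb E_\mu|\nabla f|^2. \tag{22}$$
Also $|\mathbb E_\mu f-\mathbb E_\nu f|^2\le2\operatorname{Var}_\nu f$ for every $f$, so $\|\mathbb E_\mu zz^\top-\rho\|_1\approx0$. Use this $\mu$ in A.3 with $A=0$, and put $F(t,h,b)=(\Phi-\mathbb E_\mu b)/N$.

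**Step 1: fixing the law of $x$.** By (6), the density of $x$ with respect to $\mu$ is $e^{\beta(b-\mathcal Tb)}$, where
$$\mathcal Tb(x)=-\beta^{-1}\log\mathbb E_0\big[e^{\beta(H-b)(x)-\Delta\sum_{l<L}\Phi_l}\,\big|\,x\big].$$
We have $\nabla\mathcal Tb=-\mathbb E[\nabla_x(H-b)|x]$. By (8), this is bounded by a constant $M_N$ independent of $(t,h,b)$.

So $b\mapsto\mathcal Tb-\mathcal Tb(m)$ is a continuous self-map of the compact convex set of $M_N$-Lipschitz functions on $\mathcal X$ vanishing at $m$. Schauder's theorem gives a fixed point. There $x$ has law $\mu$, so by convexity the fixed point minimizes $F(t,h,\cdot)$. Conversely, $x$ has law $\mu$ at every minimizer.

At a minimizer, differentiating the conditional law of $\omega$ in a unit direction $v$ gives
$$\partial_v\mathbb E[f_{l,B}|x]=\mathbb E[\langle v,Bu_l\rangle|x]+\beta\operatorname{Cov}\big(f_{l,B},\partial_v(H-b)\,\big|\,x\big).$$
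The function $\partial_v(H-b)$ is linear in $\omega$, with squared gradient at most $CN$. Its conditional variance is therefore at most $CN$. By (22),
$$\operatorname{Var}\mathbb E[f_{l,B}|x]\le C\kappa/N+C\kappa^3\,\mathbb E\operatorname{Var}(f_{l,B}|x).$$
With (11) and (22), this verifies (12). Hence $\partial_tF\approx V(Q)$ at every minimizer in $b$ with $t>0$.

**Step 2: convexity of the entropy.** Let $\mathcal K$ be the compact convex set of paths $0=Q_0'\preceq\dots\preceq Q_L'=\rho$. Let $S(Q')$ be the entropy of the chain with $\zeta_l=l\Delta$ and $\Lambda_L=\rho/\beta$.

Along a line in $\mathcal K$, let $E_l$ be the derivative of $\Lambda_l$. By A.4, $E_0=\sum_l\zeta_1c_lE_l$, which is a convex combination. By (14),
$$2NS''=\sum_lc_l\operatorname{tr}\big[(\Lambda_l^{-1}E_l)^2\big]-\zeta_1^{-1}\operatorname{tr}\big[(\Lambda_0^{-1}E_0)^2\big]\ge0.$$
The inequality follows from $\Lambda_l^{-1}\succeq\Lambda_0^{-1}$ and Jensen's inequality. Thus $S$ is convex. Define
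$$U(t,h)=\min_{Q'\in\mathcal K}\{S(Q')+V_h(Q')+tV(Q')\}.$$
Extend $\Lambda_L$ by an arbitrarily small multiple of the identity on $\ker\rho$. The definition of $\mathcal P$ then gives $U(1,0)\ge\mathcal P(m,\rho)-C/\kappa$.

**Step 3: comparison.** By Step 1, the function $F(t,h,b)-U(t,h)+t/\kappa$ attains its minimum over $\mathcal D\times C(\mathcal X)$. Suppose $t>0$ there, and let $\mathcal M$ be the set of minimizers in $U(t,h)$.

The derivative along $(-1,\pi)$ is nonnegative. By (9), Step 1 and the envelope formula for $U$,
$$\max_{Q'\in\mathcal M}(V-V_\pi)(Q')\ge(V-V_\pi)(Q)+\frac1{2\kappa}\qquad\text{for all }\pi\in\Pi.$$
The minimax theorem provides one probability $\lambda$ on $\mathcal M$ whose average can replace the maximum for all $\pi$.

Let $\bar Q=\int Q'd\lambda$ and take $\pi=\pi(Q,\bar Q)$. Since $V_\pi$ is linear, (13) gives $\int V\,d\lambda>V(\bar Q)$. As $S$ is convex and $t>0$, the path $\bar Q$ is strictly better than the minimizers in $\mathcal M$. This is impossible, so the minimum occurs at $t=0$.

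**Step 4: the value at $t=0$.** We show that
$$F(0,h,b)\ge U(0,h)-C\log N/\kappa\qquad\text{for all }h,b. \tag{23}$$
Removing the fields $g_l'$ only lowers $\Phi$. Set $a_L=0$, and choose $D_0\succ0$ in A.4 to minimize
$$\langle D_0^{-1},\rho\rangle+\zeta_1^{-1}\log\det D_0-\sum_{l=1}^{L-1}c_l\log\det D_l .$$
This is at least $\langle D_0^{-1},\rho\rangle-\beta^{-1}\log\det D_0^{-1}$, so a minimizer exists. Stationarity in $D_0^{-1}$ reads $\rho=D_0/\zeta_1-\sum_{l<L}c_lD_l$.

Put $\Lambda_l^*=D_l$ for $l<L$ and $\Lambda_L^*=0$. Then $Q^*_l=\sum_{j\le l}(\Lambda^*_{j-1}-\Lambda^*_j)/\zeta_j$ defines a path in $\mathcal K$, and $\Delta\rho\preceq D_0\preceq\beta\rho$.

Run the recursion with reference measure $\nu$ and potential
$$b^*=-\tfrac12\big\langle z,\big(D_{L-1}^{-1}-(\beta\rho)^{-1}\big)z\big\rangle,$$
and call its value $\Phi^*$. Given the total field $y$, the vector $z$ is Gaussian with mean $D_{L-1}y$ and covariance $D_{L-1}/\beta$. By the statement after (16), its unconditional law is $\mathcal N(0,Q_L^*)$. So $x$ has law $\nu$.

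Identity (15) gives $\langle D_{L-1}^{-1},\rho\rangle=N'/\beta+2NV_h(Q^*)$. Together with (16), this yields
$$\frac{\Phi^*-\mathbb E_\nu b^*}N=V_h(Q^*)+\frac1{2N}\Big[\sum_{l=1}^{L-1}\Big(\frac1{\zeta_l}-\frac1\beta\Big)\log\frac{\det D_{l-1}}{\det D_l}+\frac1\beta\log\frac{\det D_0}{\det\beta\rho}\Big].$$
The quantity $2NS(Q^*)$ is the same bracket with each $D_l$ replaced by $D_l+\rho/\beta$, and with the last denominator replaced by $\det(\rho/\beta)$. This replacement does not increase the sum, and it raises the last term by at most $CN\log N/\beta$. So the left side is at least $U(0,h)-C\log N/\kappa$.

It remains to pass from $\nu$ to $\mu$. We have $d\mu/d\nu\ge1$ on $\mathcal X$. Apply (7) with the potential equal to $b$ on $\mathcal X$ and $-\infty$ elsewhere, and with $\mathbb P'$ conditioned on $x\in\mathcal X$. This gives
$$\Phi(b)-\mathbb E_\mu b\ge\Phi^*-\mathbb E_\mu b^*-\Delta^{-1}\log2.$$
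Finally, $\|\rho^{1/2}D_{L-1}^{-1}\rho^{1/2}\|\le\Delta^{-1}+C_0\kappa^2$, so $\operatorname{Var}_\nu b^*\le CN(L+\kappa^2)^2$. Hence $(\mathbb E_\mu b^*-\mathbb E_\nu b^*)/N\approx0$, which proves (23).

**Step 5: conclusion.** Steps 2–4 give $F(1,0,b)\ge\mathcal P(m,\rho)-C\log N/\kappa$ for every $b$. Take $b=N\varphi(s(x))$. Lemma A.1 gives $\mathbb E_\mu b/N\approx\varphi(s[m,\rho])$. By (10) and Gaussian concentration,
$$\frac\Phi N\le\frac1{N\Delta}\log\mathbb E_0\,e^{N\Delta\max_{\mathcal X}G}+\frac C\kappa\le\mathbb E_0\max_{|x|\le1}G+C\Big(\Delta+\sqrt{\kappa/N}+\frac1\kappa\Big).$$
Taking the supremum over $(m,\rho)\in\mathcal A$ completes the proof. □

### A.7. Proofs of Corollary 5.2 and Propositions 5.5 and 5.6

**Corollary 5.2.** Let $\delta=N^{-\gamma/6}$, and let $\mathcal S$ be the set of values $s[m,\rho]$ at near-optimal pairs. Replace $\varphi$ by $\varphi+\delta\min(1,\operatorname{dist}(\cdot,\mathcal S))$. The variational value is unchanged, because near-optimal pairs gain nothing and other pairs gain at most $\delta$.

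By Theorem 5.1 and Gaussian concentration, the two random maxima differ by at most $C\delta^2$ with probability at least $1-C/N$. Evaluating the modified objective at $\hat x$ gives $\operatorname{dist}(s(\hat x),\mathcal S)\le C\delta$. □

**Proposition 5.5.** We have $\mathbf W=\sqrt{n/p}\,\mathbf M+\tilde{\mathbf Z}/\sqrt p$ with $\tilde{\mathbf Z}\sim\mathcal N(0,\Omega)$. Take
$$s_1(x)=\langle\mathbf M,w(x)\rangle,\qquad s_2(x)=\langle w(x),\Omega w(x)\rangle.$$
Up to a constant factor these are bounded forms, with Wick values $\langle\mathbf M,w(m)\rangle$ and $\xi_m(\rho)$. Then $\langle\mathbf W,w(x)\rangle=G(x)$ with $\varphi(s)=\sqrt{n/p}\,s_1$.

The test error is exactly $\mathcal Q(s_1(\hat x)/\sqrt{s_2(\hat x)})$, and $s_2(\hat x)\ge C_*^{-1}k^{-k}$. Corollary 5.2 gives the claim. □

**Proposition 5.6.** Apply Corollary 5.2 at order $k+1$ to the stacked tensor divided by $\sqrt N$, with the additional statistic $\langle\bar y,x''\rangle$. Let $\hat y$ be the last unit factor, with its sign chosen so that $\hat\alpha=\langle\hat y,\bar y\rangle\ge0$. Then $\hat\alpha=\alpha+O(N^{-\gamma/6})$ for a near-optimal pair.

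The stacked tensor has a density, so its nearest point in the closed cone of rank-one tensors is almost surely unique. Its law is invariant under orthogonal maps of the last mode that fix $y$. Hence
$$\hat y=\hat\alpha\bar y+\sqrt{1-\hat\alpha^2}\,u,$$
where $u$ is uniform on the unit sphere of $y^\perp$.

Represent $u$ as a projected and normalized Gaussian vector. By the Dvoretzky–Kiefer–Wolfowitz inequality, with probability at least $1-C/N$, the empirical distribution function of $(\sqrt n\,y_iu_i)_i$ is uniformly within $Cn^{-1/3}$ of the Gaussian one. The fraction of errors is then $\mathcal Q(\hat\alpha/\sqrt{1-\hat\alpha^2})+O(n^{-1/3})$. This function of $\hat\alpha$ is Lipschitz on $[0,1]$, which finishes the proof. □
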